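\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\wt}{\widetilde}

\begin{document}
\begin{frontmatter}
\title{Short proofs of corrected perturbation bounds for the matrix equation
$X-\sum_{i=1}^{m}A_i^*X^{p_i}A_i=Q$ with $0<p_i<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the positive definite solution of $X-\sum_{i=1}^{m}A_i^*X^{p_i}A_i=Q$,
where $0<p_i<1$ and $Q$ is positive definite. J.~Li stated a relative perturbation
bound for $X$ that involves only the data. We show that, for given exponents, it is
valid as printed if and only if every $p_i\le 1/2$, and that it becomes valid for all
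exponents in $(0,1)$ when a coefficient $1-p_i$ is replaced by $p_i$. No smaller
coefficient will do. The perturbation is assumed to satisfy Li's smallness conditions,
with the same replacement, and to keep $Q$ positive definite. The proof applies one
elementary estimate twice and quotes only the L\"owner--Heinz inequality. Li's second,
solution-dependent bound is also false as printed. It is proved here with a corrected
linear operator.
\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper concerns the sensitivity of the nonlinear matrix equation
\begin{equation}\label{eq}
X-\sum_{i=1}^{m}A_i^*X^{p_i}A_i=Q,
\end{equation}
in which the $A_i$ are arbitrary complex $n\times n$ matrices, $Q$ is positive
definite and $0<p_i<1$. These assumptions hold throughout. The equation occurs in the
block factorization of certain linear systems; see \cite{Li} for this and other
applications.

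Duan, Liao and Tang \cite{DLT} showed that Eq.~\eqref{eq} has exactly one positive
definite solution, and Lim \cite{Lim} obtained this from a contraction principle for
the Thompson metric. Perturbation bounds were given for $m=1$ by Boneva, Konstantinov
and Petkov \cite{BKP} and by Jia and Gao \cite{JG}, for $Q=0$ by Duan, Peng and Duan
\cite{DPD}, and for general $m$ by Duan, Wang and Li \cite{DWL}. The work closest to
ours is that of J.~Li \cite{Li}. Its main result, Theorem~4.1, extends a theorem of
\cite{JG} and bounds the relative change of the solution in terms of the data alone.
Its Theorem~4.2 is a second bound, which depends on the solution. Both are derived
from integral representations and the Brouwer--Schauder fixed point theorem. All our
comments on \cite{Li} refer to the arXiv text; we have not compared it with the
journal version.

Our aim is a simpler proof of the main result. The statement has to be corrected
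first, because it is false whenever some $p_i>1/2$. Theorem~\ref{main} below contains
the printed statement, with its hypotheses and constants, whenever all $p_i\le1/2$, and
it gives the corrected statement for all $p_i\in(0,1)$. The proof needs no integrals,
derivatives or topological fixed point theorem. A single estimate is applied first to
two multiples of the identity, which bounds the perturbed solution from below, and then
to the two solutions, which gives the result. The second bound of \cite{Li} is false
as printed for every exponent, and Theorem~\ref{second} repairs it. We do not treat the
backward error or the condition numbers of \cite{Li}.

The tools are classical. The comparison principle in Section~3 is Krasnosel'skii's
scaling argument for concave operators \cite{Kr}, which is also used to prove
uniqueness for a related equation in \cite{Li2}. Subtracting two equations and applying
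a Lipschitz estimate is standard as well; see Ran and Reurings \cite{RR}. What we add
is the way the two are combined, together with the corrections.

Section~2 recalls two facts about matrix powers, and Section~3 proves the comparison
principle. The perturbation bounds are in Section~4 and the counterexamples in
Section~5.

The symbol $\|\cdot\|$ stands for the spectral norm and $\lambda_{\min}$ for the least
eigenvalue. On the space $\mathcal H^{n\times n}$ of Hermitian matrices, $Y\le Z$
(or $Y<Z$) means that $Z-Y$ is positive semidefinite (or definite).

\section{Preliminaries}
\begin{lemma}[L\"owner--Heinz, {\cite[Theorem V.1.9]{Bh}}]\label{LH}
If $0<Y\le Z$ and $0<p<1$, then $Y^p\le Z^p$.
\end{lemma}

The following consequence is well known \cite[Section X.3]{Bh}.

\begin{lemma}\label{Lip}
If $Y,Z\ge\gamma I>0$ and $0<p<1$, then $\|Y^p-Z^p\|\le p\gamma^{p-1}\|Y-Z\|$.
\end{lemma}
\begin{proof}
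Let $t=\|Y-Z\|$. Then $Y^p\le(Z+tI)^p\le Z^p+p\gamma^{p-1}tI$, by Lemma~\ref{LH} and
the scalar inequality $(z+t)^p\le z^p+p\gamma^{p-1}t$ for $z\ge\gamma$. Now exchange
$Y$ and $Z$.
\end{proof}

\section{Positive definite solutions of Eq.~\eqref{eq}}
Write Eq.~\eqref{eq} as $X=F(X)$, where
\[
F(Y)=Q+\sum_{i=1}^mA_i^*Y^{p_i}A_i,\qquad Y>0.
\]
By Lemma~\ref{LH}, $F$ preserves order.

\begin{theorem}\label{comp}
Eq.~\eqref{eq} has a unique positive definite solution $X$. For $Y>0$, the inequality
$Y\le F(Y)$ implies $Y\le X$, and $F(Y)\le Y$ implies $X\le Y$.
\end{theorem}
\begin{proof}
For large $c$ we have $F(cI)\le cI$. The iterates $F^k(cI)$ then decrease and stay
above $Q$, so they converge to a solution.

The other assertions follow if we show that $U\le V$ whenever $0<U\le F(U)$, $V>0$ and
$F(V)\le V$. Let $t>0$ be the largest number with $tU\le V$. If $t<1$, then
$t^{p_i}\ge t$ and
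\[
V\ge F(V)\ge F(tU)\ge(1-t)Q+tF(U)>tU,
\]
so $t$ could be increased. Hence $t\ge1$.
\end{proof}

As in \cite{Li}, put
\[
\beta=\lambda_{\min}(Q)+\sum_{i=1}^m\lambda_{\min}(A_i^*A_i)\,\lambda_{\min}(Q)^{p_i}.
\]
Since $\beta\ge\lambda_{\min}(Q)$, the definition of $F$ and then Theorem~\ref{comp}
give
\begin{equation}\label{beta}
F(\beta I)\ge\beta I,\qquad X\ge\beta I.
\end{equation}

\section{Perturbation bounds for Eq.~\eqref{eq}}
Let $\wt A_i=A_i+\Delta A_i$ and $\wt Q=Q+\Delta Q>0$. (Positive definiteness of
$\wt Q$ is implicit in \cite{Li}, where the uniqueness theorem is applied to the
perturbed data.) Let $\wt F$ be the map formed from these data, and let
$\wt X=X+\Delta X$ be the positive definite solution of $\wt X=\wt F(\wt X)$. Set
\[
\delta=\|\Delta Q\|,\qquad d_i=\|\Delta A_i\|\,(2\|A_i\|+\|\Delta A_i\|).
\]
For every matrix $W$ we have
\begin{equation}\label{di}
\|\wt A_i^*W\wt A_i-A_i^*WA_i\|=\|\Delta A_i^*W\wt A_i+A_i^*W\Delta A_i\|\le d_i\|W\|.
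\end{equation}

The main theorem follows.

\begin{theorem}\label{main}
Let $\kappa\ge\sum_{i=1}^mp_i\beta^{p_i}\|A_i\|^2$, and put $b=\beta+\delta-\kappa$
and $s=\sum_{i=1}^m\beta^{p_i}d_i$. If
\begin{equation}\label{hyp}
0<b<2(\beta-s)\quad\text{and}\quad b^2-4(\beta-s)(s+\delta)\ge0,
\end{equation}
then
\begin{equation}\label{bound}
\frac{\|\wt X-X\|}{\|X\|}\le
\frac{2(s+\delta)}{b+\sqrt{b^2-4(\beta-s)(s+\delta)}}\equiv\xi.
\end{equation}
\end{theorem}
\begin{proof}
If $s+\delta=0$, nothing is perturbed. Otherwise $\xi$ is the smaller root of
$(\beta-s)x^2-bx+s+\delta=0$, so $0<\xi\le b/(2(\beta-s))<1$. After division by
$\beta(1-\xi)$, the quadratic equation reads $\varphi(\xi)=\xi$, where
\[
\varphi(r)=\frac{\delta}{\beta}+\frac{s}{\beta}(1+r)+\frac{\kappa}{\gamma}\,r,
\qquad\gamma=(1-\xi)\beta.
\]
We claim that for all $Y\ge\gamma I$ and $Z\ge\beta I$,
\begin{equation}\label{key}
\|\wt F(Y)-F(Z)\|\le\varphi(r)\|Z\|,\qquad\text{where } r=\|Y-Z\|/\|Z\|.
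\end{equation}
Indeed, \eqref{di} and Lemma~\ref{Lip} give
\begin{align*}
\|\wt F(Y)-F(Z)\|&\le\|\wt F(Y)-F(Y)\|+\|F(Y)-F(Z)\|\\
&\le\delta+\sum_{i=1}^md_i\bigl((1+r)\|Z\|\bigr)^{p_i}
 +\sum_{i=1}^mp_i\gamma^{p_i-1}\|A_i\|^2\,r\|Z\|.
\end{align*}
Because $\|Z\|\ge\beta\ge\gamma$, these three terms are at most the corresponding
terms of $\varphi(r)\|Z\|$. This proves \eqref{key}.

First take $Y=\gamma I$ and $Z=\beta I$, so that $r=\xi$. By \eqref{key} and
\eqref{beta},
\[
\wt F(\gamma I)\ge F(\beta I)-\xi\beta I\ge\gamma I.
\]
Theorem~\ref{comp}, applied to $\wt F$, yields $\wt X\ge\gamma I$.

We may therefore take $Y=\wt X$ and $Z=X$. Then \eqref{key} says that
$r=\|\wt X-X\|/\|X\|$ satisfies $r\le\varphi(r)$. The affine function $\varphi(r)-r$
is positive at $0$ and vanishes at $\xi$, so $r\le\xi$.
\end{proof}

Theorem~4.1 of \cite{Li} is the assertion that \eqref{hyp} implies \eqref{bound} for
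\begin{equation}\label{printed}
\kappa=\sum_{i=1}^m(1-p_i)\beta^{p_i}\|A_i\|^2.
\end{equation}
The number $\xi$ is written there in the form
$\varrho\sum_i\|\Delta A_i\|+\omega\|\Delta Q\|$.

\begin{corollary}\label{cor}
Fix the exponents $p_i$ and numbers $c_i\ge0$, and let
$\kappa=\sum_ic_i\beta^{p_i}\|A_i\|^2$. Then \eqref{hyp} implies \eqref{bound} for
all data if and only if $c_i\ge p_i$ for every $i$. In particular,
\cite[Theorem~4.1]{Li} holds for these exponents if and only if every $p_i\le1/2$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{main}. If $c_j<p_j$, take $A_i=\Delta A_i=0$ for $i\ne j$
and use Example~\ref{ex1}.
\end{proof}

\begin{rem}
Changing $1-p_i$ to $p_i$ in \cite{Li} does not repair the proof given there. That
proof also uses the inequality
$\|X^{p_i/2}A_iX^{-1/2}\|^2\le\beta^{p_i-1}\|A_i\|^2$, which fails in
Example~\ref{ex3}.
\end{rem}

We turn to the bound that depends on $X$. The rest of this section is not needed for
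Theorem~\ref{main}. Put $\zeta=\|X^{-1}\|$ and $R_\lambda=(\lambda I+X)^{-1}$, and for
$0<p<1$ define
\[
\mathbf D_pH=\frac{\sin p\pi}{\pi}\int_0^\infty R_\lambda HR_\lambda\,\lambda^p\,d\lambda,
\qquad H\in\mathcal H^{n\times n}.
\]
We use the standard formula \cite[Chapter V]{Bh}
\begin{equation}\label{int}
Y^p=\frac{\sin p\pi}{\pi}\int_0^\infty
\bigl(I-\lambda(\lambda I+Y)^{-1}\bigr)\lambda^{p-1}\,d\lambda,\qquad Y>0,
\end{equation}
and its scalar derivative
\begin{equation}\label{der}
px^{p-1}=\frac{\sin p\pi}{\pi}\int_0^\infty\frac{\lambda^p\,d\lambda}{(\lambda+x)^2},
\qquad x>0.
\end{equation}

\begin{lemma}\label{taylor}
Let $H\in\mathcal H^{n\times n}$, $\|H\|\le\nu<1/\zeta$ and $V=(X+H)^p-X^p$. Then
\[
\|V\|\le\|X^p\|\frac{\zeta\nu}{1-\zeta\nu},\qquad
\|V-\mathbf D_pH\|\le\|X^p\|\frac{\zeta^2\nu^2}{1-\zeta\nu}.
\]
\end{lemma}
\begin{proof}
Let $\mu=1/\zeta=\lambda_{\min}(X)$, so that $\mu^p\le\|X^p\|$. The first inequality
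follows from Lemma~\ref{Lip} with $\gamma=\mu-\nu$. By \eqref{int} and the resolvent
identity,
\[
V-\mathbf D_pH=-\frac{\sin p\pi}{\pi}\int_0^\infty
R_\lambda H(\lambda I+X+H)^{-1}HR_\lambda\,\lambda^p\,d\lambda.
\]
By \eqref{der}, this has norm at most $p\mu^{p-1}\nu^2/(\mu-\nu)$, which gives the
second inequality.
\end{proof}

\begin{lemma}\label{inv}
The operator $\mathbf LW=W-\sum_{i=1}^mA_i^*(\mathbf D_{p_i}W)A_i$ is invertible on
$\mathcal H^{n\times n}$.
\end{lemma}
\begin{proof}
The linear map $W\mapsto W-\mathbf LW$ preserves order. By \eqref{der} it sends $X$ to
$\sum_ip_iA_i^*X^{p_i}A_i\le\bar pX$, where $\bar p=\max_ip_i<1$. Suppose that
$\mathbf LW=0$, and let $t\ge0$ be least with $-tX\le W\le tX$. Applying the map gives
$-\bar ptX\le W\le\bar ptX$. Hence $t=0$ and $W=0$.
\end{proof}

The following constants are those of \cite{Li}, except that they are formed with the
operator $\mathbf L$ of Lemma~\ref{inv}. Let $B_i=X^{p_i}A_i$ and
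$\mathbf P_iZ=\mathbf L^{-1}(B_i^*Z+Z^*B_i)$ for complex $n\times n$ matrices $Z$.
With operator norms induced by $\|\cdot\|$, put $l=\|\mathbf L^{-1}\|^{-1}$ and
\begin{gather*}
\theta=\frac{\zeta^2}{l}\sum_{i=1}^m\|X^{p_i}\|\,\|A_i\|^2,\qquad
\sigma=\frac{\zeta}{l}\sum_{i=1}^m\|X^{p_i}\|\,d_i,\\
\epsilon=\frac{\delta}{l}+\sum_{i=1}^m\Bigl(\|\mathbf P_i\|\,\|\Delta A_i\|
+\frac{\|X^{p_i}\|}{l}\|\Delta A_i\|^2\Bigr).
\end{gather*}

\begin{theorem}\label{second}
If
\begin{equation}\label{hyp2}
\sigma<1\quad\text{and}\quad
\epsilon<\frac{(1-\sigma)^2}
{\zeta+\sigma\zeta+2\theta+2\sqrt{(\zeta+\theta)(\sigma\zeta+\theta)}},
\end{equation}
then
\[
\|\wt X-X\|\le\frac{2\epsilon}
{1+\zeta\epsilon-\sigma+\sqrt{(1+\zeta\epsilon-\sigma)^2-4\epsilon(\zeta+\theta)}}
\equiv\nu.
\]
\end{theorem}
\begin{proof}
The radicand is a quadratic polynomial in $\epsilon$ whose smaller zero is the bound
in \eqref{hyp2}, so it is positive. Also $\zeta\epsilon<1-\sigma$, whence
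$\zeta\nu<1$. The equation
$(\zeta+\theta)\nu^2-(1+\zeta\epsilon-\sigma)\nu+\epsilon=0$ can be written as
\[
c\equiv l(\nu-\epsilon)=l\,\frac{\sigma\nu+\theta\nu^2}{1-\zeta\nu}\ge0.
\]
The matrix
\[
E=\wt F(X)-X=\Delta Q+\sum_{i=1}^m
\bigl(B_i^*\Delta A_i+\Delta A_i^*B_i+\Delta A_i^*X^{p_i}\Delta A_i\bigr)
\]
satisfies $\|\mathbf L^{-1}E\|\le\epsilon$. For Hermitian $H$ with $\|H\|\le\nu$ we
have $X+H>0$ and
\begin{equation}\label{lin}
\wt F(X+H)-(X+H)=E-\mathbf LH+h(H),
\end{equation}
where, with $V_i=(X+H)^{p_i}-X^{p_i}$,
\[
h(H)=\sum_{i=1}^mA_i^*(V_i-\mathbf D_{p_i}H)A_i
+\sum_{i=1}^m\bigl(\wt A_i^*V_i\wt A_i-A_i^*V_iA_i\bigr).
\]
Lemma~\ref{taylor} and \eqref{di} give $\|h(H)\|\le c$.

Now let $H_\pm=\mathbf L^{-1}(E\pm cI)$. Then $\|H_\pm\|\le\epsilon+c/l=\nu$. The right
side of \eqref{lin} is $h(H_+)-cI\le0$ at $H_+$ and $h(H_-)+cI\ge0$ at $H_-$. By
Theorem~\ref{comp}, $H_-\le\wt X-X\le H_+$, and so $\|\wt X-X\|\le\nu$.
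\end{proof}

\section{Numerical examples}
In the first two examples $m=n=1$, $p_1=p$, $0<\alpha<1$ and
\begin{equation}\label{data}
A_1=\wt A_1=\sqrt\alpha,\qquad Q=1-\alpha,\qquad\wt Q=Q+\delta,\qquad\delta>0.
\end{equation}
Then $X=1$ and $s=0$, and $\beta=1-\alpha+\alpha(1-\alpha)^p$ lies in
$[1-\alpha^2,1]$. Implicit differentiation of $x-\alpha x^p=1-\alpha+\delta$ gives
\begin{equation}\label{true}
\Delta X=\frac{\delta}{1-p\alpha}+O(\delta^2)\qquad(\delta\to0).
\end{equation}

\begin{example}\label{ex1}
Let $0\le c<p$, $\kappa=c\beta^p\alpha$ and $0<\alpha<p-c$. Then
\[
\beta-\kappa\ge1-\alpha^2-c\alpha>1-p\alpha>0.
\]
For small $\delta$, condition \eqref{hyp} holds and
$\xi=\delta/(\beta-\kappa)+O(\delta^2)$. By \eqref{true}, $\Delta X>\xi$ for all
sufficiently small $\delta$, so \eqref{bound} fails. The choice \eqref{printed} is
$c=1-p$, which is less than $p$ exactly when $p>1/2$.
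\end{example}

\begin{example}\label{ex2}
Theorem~4.2 of \cite{Li} is Theorem~\ref{second} with $\mathbf L$ replaced by
\[
W\mapsto W+\sum_{i=1}^m\frac{\sin p_i\pi}{\pi}\int_0^\infty
A_i^*X^{1/2}R_\lambda WR_\lambda X^{1/2}A_i\,\lambda^{p_i-1}\,d\lambda,
\]
which is shown there to be invertible if $\sum_i\beta^{p_i-1}\|A_i\|^2<1$. Take
\eqref{data} with $\alpha=1/4$ and any $p\in(0,1)$. This condition holds, and the
operator is multiplication by $1+(1-p)\alpha$. For small $\delta$, condition
\eqref{hyp2} holds and the asserted bound is
$\delta/(1+(1-p)\alpha)+O(\delta^2)$, which is less than \eqref{true}.

Table~\ref{tab} illustrates both examples for $p=3/4$, $\alpha=1/4$ and
$\delta=0.01$. Since $X=1$, relative and absolute errors agree.
\begin{table}[htb]
\centering
\caption{The error and its bounds. Theorem~\ref{main} is used with the least
admissible $\kappa$.}
\label{tab}
\begin{tabular}{lccc}
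\hline
 & As printed in \cite{Li} & True error & Corrected bound\\
\hline
Theorem~\ref{main} & $0.01123$ & $0.01230$ & $0.01301$\\
Theorem~\ref{second} & $0.00943$ & $0.01230$ & $0.01236$\\
\hline
\end{tabular}
\end{table}
\end{example}

\begin{example}\label{ex3}
Let $m=1$, $p_1=1/2$ and
\[
A_1=\begin{pmatrix}0&0\\ 1/2&0\end{pmatrix},\qquad
Q=\begin{pmatrix}1&0\\0&16\end{pmatrix}.
\]
Then $X=\operatorname{diag}(2,16)$ and $\beta=1$. Hence
$\|X^{1/4}A_1X^{-1/2}\|^2=1/2$, whereas $\beta^{-1/2}\|A_1\|^2=1/4$.
\end{example}

\end{document}
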